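\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\fZ}{\mathcal{Z}}
\newcommand{\fW}{\mathcal{W}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indot}[2]{\langle #1, #2\rangle}
\newcommand{\explain}[1]{\tag*{(#1)}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{xtheorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Almost Sure Convergence of\\ Linear Temporal Difference Learning with Arbitrary Features}
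\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhang proved that the value estimates of linear temporal difference learning (linear TD) converge almost surely even when the features are linearly dependent.
Their proof classifies the bounded invariant sets of the mean ODE and invokes two general stochastic approximation theorems.
We give a direct proof of about two pages.
Apart from linear algebra, its only tool is the convergence of nonnegative supermartingales.
The proof needs fewer assumptions and gives a stronger conclusion: the weights converge almost surely to a single TD fixed point, which answers a question that Wang and Zhang left open.
The idea is that, after a vanishing correction of the weights, their distance to each TD fixed point converges, and finitely many of these distances determine the limit.
\end{abstract}

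\section{Introduction}
Linear temporal difference learning (linear TD, \citealp{sutton1988}) estimates the value of a state by the inner product of a feature vector and a learned weight.
Its classical convergence theorem \citep{tsitsiklis1997} requires linearly independent features.
Features that are generated in bulk or taken from a neural network carry no such guarantee.
When independence fails, the algorithm has a whole affine space of fixed points, and its mean update exerts no pull along that space.

\citet{wang2026} removed the independence requirement.
Their main theorem says that, on a compact state space and from any initial distribution, the value estimate at almost every state converges almost surely.
The proof has three stages.
First, LaSalle's theorem, Gronwall's inequality and the Jordan normal form are used to show that every bounded invariant set of the mean ordinary differential equation (ODE) consists of fixed points.
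Second, a theorem of \citet{benveniste1990} shows that the weights are bounded.
Third, a theorem of \citet{liu2025ode} shows that bounded weights approach a bounded invariant set.

This work replaces all three stages with one supermartingale inequality, which we derive from scratch and apply at no more than $d+1$ fixed points, where $d$ is the number of features.
We obtain
\begin{enumerate}
  \item a self-contained proof of the theorem of \citet{wang2026} that uses no ODE, no stochastic approximation theorem and no separate stability argument;
  \item almost sure convergence of the weights to a single TD fixed point, which is the main open question of that paper;
  \item weaker hypotheses, in particular no law of the iterated logarithm.
\end{enumerate}
The entire proof is in Sections~\ref{sec: fixed points}--\ref{sec: convergence}.
Its individual ingredients are classical, and Section~\ref{sec: related} gives their origins.

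\section{Background}
\label{sec: background}
\paragraph{Notations.}
We write $\indot{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\dist(w, \fW)$ for the Euclidean distance from a point $w$ to a set $\fW$.
The symbol $\fO(a_t)$ stands for a scalar or vector whose norm is at most $Ca_t$, where the constant $C$ depends on neither the time $t$ nor the sample path.

Let $\{S_t\}$ be a Markov chain on a measurable space $\fS$, with transition kernel $p$ and an arbitrary initial distribution.
Let $r: \fS \to \R$ be a measurable reward function, $x: \fS \to \R^d$ a measurable feature map and $\gamma \in [0,1)$ a discount factor.
A weight $w \in \R^d$ defines the value estimate $v_w(s) \doteq x(s)^\top w$.
The pairs $Y_t \doteq (S_t, S_{t+1})$ form a Markov chain on a set $\fY \subseteq \fS \times \fS$, and $P_\fY$ denotes its transition operator.
Starting from any $w_0 \in \R^d$, linear TD computes
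\begin{equation}
  \label{eq: td}
  \tag{Linear TD}
  w_{t+1} = w_t + \alpha_t H(w_t, Y_t),
\end{equation}
where $H(w, (s, s')) \doteq \big(r(s) + \gamma v_w(s') - v_w(s)\big)x(s)$.

\begin{assumption}
  \label{as: rate}
  The learning rates $\{\alpha_t\}$ are deterministic, positive and nonincreasing, with $\sum_t \alpha_t = \infty$ and $\sum_t \alpha_t^2 < \infty$.
\end{assumption}
\begin{assumption}
  \label{as: stationary}
  The kernel $p$ has a stationary distribution $\mu$.
\end{assumption}
\begin{assumption}
  \label{as: bounded}
  The functions $x$ and $r$ are bounded.
\end{assumption}

Throughout, $S \sim \mu$ and $S' \sim p(\cdot \mid S)$, so that $S' \sim \mu$ as well.
The mean update is $h(w) \doteq \E[H(w, (S, S'))] = Aw + b$, where
\[
  A \doteq \E\big[x(S)(\gamma x(S') - x(S))^\top\big], \qquad b \doteq \E[r(S)x(S)].
\]

\begin{assumption}[Poisson Equation]
  \label{as: poisson}
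  There are measurable functions $\nu_w: \fY \to \R^d$ and a constant $C_\nu$ such that, for all $w, w' \in \R^d$ and $y \in \fY$,\footnote{These conditions make $\nu_w(y)$ continuous in $w$, hence jointly measurable in $(w, y)$.}
  \begin{gather}
    \nu_w(y) - (P_\fY \nu_w)(y) = H(w, y) - h(w), \label{eq: poisson}\\
    \norm{\nu_w(y)} \le C_\nu(1 + \norm{w}), \qquad
    \norm{(P_\fY \nu_w)(y) - (P_\fY \nu_{w'})(y)} \le C_\nu\norm{w - w'}. \label{eq: poisson bounds}
  \end{gather}
\end{assumption}

\begin{remark}
  \label{rem: assumptions}
  The hypotheses of \citet{wang2026} imply ours.
  Their Assumptions~2.1--2.3 contain our Assumptions~\ref{as: rate}--\ref{as: bounded}.
  Their Assumption~5.1 is our Assumption~\ref{as: poisson} with an extra factor $1 + \norm{y}$ in both bounds, and this factor is bounded because their state space is compact (their Assumption~5.3).
  We do not use their other hypotheses.
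  These are a finite limit for $1/\alpha_{t+1} - 1/\alpha_t$, uniqueness and full support of $\mu$, preservation of $\mu$-null functions by $p$ (their Assumption~2.4), and a law of the iterated logarithm for $\sum_t (H(w, Y_t) - h(w))$ (their Assumption~5.2).
\end{remark}

\section{TD Fixed Points}
\label{sec: fixed points}
The TD fixed points are the elements of $\fW_* \doteq \{w \mid Aw + b = 0\}$.
Following \citet{wang2026}, we ask three things about them.
\begin{enumerate}
  \item[(Q1)] Does a TD fixed point exist?
  \item[(Q2)] Do all TD fixed points predict the same values?
  \item[(Q3)] Does linear TD find one of them?
\end{enumerate}
Let $\Sigma \doteq \E[x(S)x(S)^\top]$ and $\fZ_* \doteq \ker \Sigma$.
Since $z^\top \Sigma z = \E[v_z(S)^2]$, a vector $z$ lies in $\fZ_*$ exactly when $v_z = 0$ $\mu$-a.e.
The next lemma therefore settles (Q1) and (Q2).

\begin{lemma}
  \label{lem: fixed points}
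  Let Assumptions~\ref{as: stationary} \& \ref{as: bounded} hold.
  Then $\fW_*$ is a translate of the subspace $\fZ_*$, and there is a constant $c > 0$ such that
  \[
    \indot{w - w_*}{h(w)} \le -c \dist(w, \fW_*)^2 \qquad \text{for all } w \in \R^d \text{ and } w_* \in \fW_*.
  \]
\end{lemma}
\begin{proof}
  The variables $v_z(S)$ and $v_z(S')$ have the same law, so the Cauchy--Schwarz inequality gives
  \begin{equation}
    \label{eq: negative}
    z^\top A z = \gamma\, \E[v_z(S)v_z(S')] - \E[v_z(S)^2] \le -(1 - \gamma)\, z^\top \Sigma z \le -c \dist(z, \fZ_*)^2.
  \end{equation}
  Here $c$ is $1 - \gamma$ times the smallest positive eigenvalue of $\Sigma$, or $c = 1$ if $\Sigma = 0$.
  By~\eqref{eq: negative}, both $\ker A$ and $\ker A^\top$ are contained in $\fZ_*$.
  If $z \in \fZ_*$, then $v_z(S) = v_z(S') = 0$ a.s., so $Az = 0$ and $z^\top b = 0$.
  Hence $\ker A = \fZ_*$ and $b \in (\ker A^\top)^\perp = \operatorname{range} A$, which proves the first claim.
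  The second claim is~\eqref{eq: negative} with $z = w - w_*$, because $h(w) = A(w - w_*)$.
\end{proof}

\section{Corrected Iterates}
\label{sec: corrected}
Lemma~\ref{lem: fixed points} says that the mean update does not push the weight away from any TD fixed point.
We cannot apply this to $w_t$ directly, because the Markovian noise biases each step by a term of order $\alpha_t$.
To remove the bias, we study the corrected iterates
\[
  u_t \doteq w_t + \alpha_t \nu_{w_t}(Y_t).
\]
They serve only the analysis, and the algorithm is unchanged.

Let Assumptions~\ref{as: rate}--\ref{as: poisson} hold and put $m_t \doteq 1 + \norm{w_t}$.
Then
\begin{equation}
  \label{eq: small}
  w_{t+1} - w_t = \fO(\alpha_t m_t), \qquad u_t - w_t = \fO(\alpha_t m_t), \qquad u_{t+1} - u_t = \fO(\alpha_t m_t).
\end{equation}
The first bound follows from Assumption~\ref{as: bounded} and implies $m_{t+1} = \fO(m_t)$.
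The second follows from~\eqref{eq: poisson bounds}.
The third follows from the first two, since $\alpha_{t+1}m_{t+1} = \fO(\alpha_t m_t)$.
In particular, $w_t$ and $u_t$ are bounded random variables for each fixed $t$, so all expectations below are finite.
Since $\alpha_t \to 0$, there is a deterministic time $t_0$ from which on $\norm{u_t - w_t} \le m_t/2$, and thus
\begin{equation}
  \label{eq: compare}
  m_t \le 2(1 + \norm{u_t}) \qquad \text{for all } t \ge t_0.
\end{equation}

\begin{lemma}
  \label{lem: distances}
  Let Assumptions~\ref{as: rate}--\ref{as: poisson} hold and let $w_* \in \fW_*$.
  Then, almost surely, $\norm{u_t - w_*}$ has a finite limit and $\sum_t \alpha_t \dist(u_t, \fW_*)^2 < \infty$.
\end{lemma}
\begin{proof}
  Let $\beta_t \doteq \alpha_t^2 + (\alpha_t - \alpha_{t+1})$, which is summable and at least $\alpha_t^2$.
  Let $\E_t$ denote conditional expectation given $\fF_t \doteq \sigma(Y_0, \dots, Y_t)$.
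  Both $u_t$ and $w_{t+1}$ are $\fF_t$-measurable, and
  \begin{align*}
    \E_t[u_{t+1}]
    &= w_{t+1} + \alpha_{t+1}(P_\fY \nu_{w_{t+1}})(Y_t) \explain{Markov property}\\
    &= w_t + \alpha_t H(w_t, Y_t) + \alpha_t (P_\fY \nu_{w_t})(Y_t) + \fO(\beta_t m_t) \explain{By \eqref{eq: poisson bounds}, \eqref{eq: small}}\\
    &= u_t + \alpha_t h(w_t) + \fO(\beta_t m_t) \explain{By \eqref{eq: poisson}}\\
    &= u_t + \alpha_t h(u_t) + \fO(\beta_t m_t). \explain{By \eqref{eq: small}}
  \end{align*}
  The error in the second line is $\alpha_{t+1}(P_\fY \nu_{w_{t+1}} - P_\fY \nu_{w_t})(Y_t) - (\alpha_t - \alpha_{t+1})(P_\fY \nu_{w_t})(Y_t)$, and the last line adds $\alpha_t A(w_t - u_t)$ to it.

  Put $U_t \doteq 1 + \norm{u_t - w_*}^2$ and $D_t \doteq 2c\,\alpha_t \dist(u_t, \fW_*)^2$.
  Since $u_t - w_* = \fO(m_t)$, the display above and~\eqref{eq: small} give
  \begin{align*}
    \E_t[U_{t+1}]
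    &= U_t + 2\indot{u_t - w_*}{\E_t[u_{t+1}] - u_t} + \E_t\norm{u_{t+1} - u_t}^2\\
    &= U_t + 2\alpha_t\indot{u_t - w_*}{h(u_t)} + \fO(\beta_t m_t^2).
  \end{align*}
  The middle term is at most $-D_t$ by Lemma~\ref{lem: fixed points}, and $m_t^2 = \fO(U_t)$ for $t \ge t_0$ by~\eqref{eq: compare}.
  So there is a constant $C \ge 0$ with
  \begin{equation}
    \label{eq: drift}
    \E_t[U_{t+1}] \le (1 + C\beta_t)U_t - D_t \qquad \text{for all } t \ge t_0.
  \end{equation}
  The products $\rho_t \doteq \prod_{k \ge t}(1 + C\beta_k)$ are finite and decrease to $1$.
  Multiplying~\eqref{eq: drift} by $\rho_{t+1} \ge 1$ shows that
  \[
    M_t \doteq \rho_t U_t + \sum_{k = t_0}^{t-1} D_k, \qquad t \ge t_0,
  \]
  is a nonnegative supermartingale.
  It therefore has a finite limit almost surely (Theorem~\ref{thm: doob}).
  The sum in $M_t$ is nondecreasing and at most $M_t$, so it converges.
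  Hence $U_t$ converges too.
\end{proof}

\section{Convergence of Linear TD}
\label{sec: convergence}
We now answer (Q3).
Define $\fS^+ \doteq \{s \in \fS \mid x(s) \perp \fZ_*\}$.

\begin{theorem}
  \label{thm: main}
  Let Assumptions~\ref{as: rate}--\ref{as: poisson} hold.
  For any $w_0 \in \R^d$, the iterates of~\eqref{eq: td} converge almost surely to a possibly random point $w_\infty \in \fW_*$.
  Moreover, $\mu(\fS^+) = 1$ and, almost surely,
  \[
    \lim_{t \to \infty} x(s)^\top w_t = x(s)^\top w_* \qquad \text{for all } s \in \fS^+ \text{ and } w_* \in \fW_*.
  \]
\end{theorem}
\begin{proof}
  Fix $\bar w \in \fW_*$ and an orthonormal basis $z_1, \dots, z_n$ of $\fZ_*$, where $n = 0$ is allowed.
  By Lemma~\ref{lem: fixed points}, the points $\bar w, \bar w + z_1, \dots, \bar w + z_n$ lie in $\fW_*$.
  We work on the almost sure event on which the conclusion of Lemma~\ref{lem: distances} holds for all of them.
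  There, each coordinate
  \[
    \indot{u_t - \bar w}{z_i} = \tfrac12\big(1 + \norm{u_t - \bar w}^2 - \norm{u_t - \bar w - z_i}^2\big)
  \]
  converges.
  So the orthogonal projection $\bar w + \sum_i \indot{u_t - \bar w}{z_i}z_i$ of $u_t$ onto $\fW_*$ converges to some $w_\infty \in \fW_*$.
  The squared distance from $u_t$ to this projection,
  \[
    \dist(u_t, \fW_*)^2 = \norm{u_t - \bar w}^2 - \sum_{i=1}^n \indot{u_t - \bar w}{z_i}^2,
  \]
  also converges.
  Its limit is $0$, because $\sum_t \alpha_t \dist(u_t, \fW_*)^2 < \infty$ while $\sum_t \alpha_t = \infty$.
  Thus $u_t \to w_\infty$.
  By~\eqref{eq: compare}, the sequence $\{m_t\}$ is bounded, so~\eqref{eq: small} gives $u_t - w_t \to 0$ and $w_t \to w_\infty$.

  Finally, $\fS^+$ is the intersection of the $n$ sets $\{v_{z_i} = 0\}$, each of which has $\mu$-measure one.
  For $s \in \fS^+$ and $w_* \in \fW_*$, we have $x(s)^\top w_\infty = x(s)^\top w_*$ because $w_\infty - w_* \in \fZ_*$.
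\end{proof}

By Remark~\ref{rem: assumptions}, Theorem~\ref{thm: main} contains all three results in Section~5 of \citet{wang2026}.
Its second claim is their main theorem.
Their stability theorem, $\sup_t \norm{w_t} < \infty$ a.s., holds because convergent sequences are bounded.
Their local stability corollary says that the weights stay close to one TD fixed point over certain time windows along a subsequence.
It follows from $\sup_{j \ge t}\norm{w_j - w_\infty} \to 0$.

\section{Finite State Space}
\label{sec: finite}
This section is not needed for Theorem~\ref{thm: main}.
It identifies the limit for finite chains and shows how the general case differs.

\begin{corollary}
  \label{cor: finite}
  Let Assumption~\ref{as: rate} hold, let $\fS$ be finite and let $\{S_t\}$ be irreducible.
  Then $\{w_t\}$ converges almost surely to the orthogonal projection of $w_0$ onto $\fW_*$.
\end{corollary}
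Appendix~\ref{proof: finite} gives the proof.
The reason is that $\fS^+ = \fS$, so the weights never move along $\fZ_*$.
This mechanism is known (see Section~\ref{sec: related}), and we claim no novelty for it.
It suggests a shortcut to Theorem~\ref{thm: main}: discard the directions in $\fZ_*$ and quote a convergence theorem for independent features.
That shortcut leaves the probabilistic work to the quoted theorem.
It also requires the chain to remain in $\fS^+$ eventually, which can fail on a general state space.

\begin{proposition}
  \label{prop: example}
  There is an instance satisfying all the assumptions of \citet{wang2026} in which the chain, with positive probability, never visits $\fS^+$, and in which $w_\infty$ is not almost surely constant.
\end{proposition}
Appendix~\ref{proof: example} gives the construction.
The limit in Theorem~\ref{thm: main} must therefore be allowed to be random.

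\section{Related Work}
\label{sec: related}
\citet{tsitsiklis1997} prove the almost sure convergence of linear TD with independent features, and the first inequality in~\eqref{eq: negative} comes from their analysis.
\citet{tadic2001} treats uncountable state spaces.
As reported by \citet{wang2026}, he also argues, without a full proof, that a projection of the weights converges when the features are dependent.
For finite state spaces, \citet{bertsekas2011} and \citet{yu2017} study TD methods that allow dependent features.
Restricting the weights to a translate of the span of the features is familiar from this line of work, and to our knowledge so is the description of the limit in Corollary~\ref{cor: finite}.
The theorem reproved here, including the answers to (Q1) and (Q2), is due to \citet{wang2026}, and theirs is the only earlier proof we know of in this generality.
\citet{xie2025} use $\dist(w, \fW_*)^2$ as a Lyapunov function, with a drift bound like that of Lemma~\ref{lem: fixed points}, and obtain $L^2$ rates for finite chains.

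The use of the Poisson equation for Markovian noise goes back to \citet{metivier1987} and \citet{benveniste1990}.
Absorbing the correction into the iterate is the perturbed state method of \citet{kushner2003}.
The passage from~\eqref{eq: drift} to a supermartingale is the argument of \citet{robbins1971}.
Deducing the convergence of a sequence from that of its distances to the solutions is the idea behind the lemma of \citet{opial1967} and stochastic quasi-Fej\'er sequences \citep{ermoliev1969,combettes2015}.
\citet{wang2026} already use the squared distance to one fixed point, both for the ODE and to verify the stability criterion of \citet{benveniste1990}.
Our contribution is to observe that the supermartingale estimate underlying such criteria, once applied at several fixed points, gives the whole theorem.

Several recent analyses are close in technique.
The closest is that of \citet{liu2026poisson}, who add a Poisson correction to a Lyapunov function and obtain an inequality similar to~\eqref{eq: drift}.
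They prove almost sure rates but assume a contractive mean update, and hence a unique fixed point.
\citet{zhang2025} formalizes a Robbins--Siegmund proof for linear TD with finite chains and independent features.
\citet{blaser2026} prove convergence to a random fixed point for nonexpansive updates, with finite chains and learning rates $(t+1)^{-a}$, $a \in (4/5, 1]$.
None of these results covers Theorem~\ref{thm: main}.

\section{Conclusion}
The convergence of linear TD with arbitrary features follows from one matrix inequality, one correction of the iterates and the supermartingale convergence theorem.
The same argument shows that the weights converge to a point.
Beyond the learning rates and the Poisson equation, the proof of weight convergence uses only that $H$ grows linearly, that $h$ is Lipschitz, and that the conclusion of Lemma~\ref{lem: fixed points} holds.
It therefore applies to any other recursion with these properties.
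It does not give a rate for $\norm{w_t - w_\infty}$, which we leave open on general state spaces.

\appendix

\section{Mathematical Background}
The proof of Theorem~\ref{thm: main} quotes one result, Doob's convergence theorem in the following form.

\begin{xtheorem}[Theorem 4.2.12 of \citealp{durrett2019}]
  \label{thm: doob}
  Let $\{M_t\}$ be nonnegative integrable random variables adapted to a filtration $\{\fF_t\}$, with $\E[M_{t+1} \mid \fF_t] \le M_t$ a.s.\ for all $t$.
  Then $M_t$ converges almost surely to a finite limit.
\end{xtheorem}

\section{Proofs in Section~\ref{sec: finite}}
\subsection{Proof of Corollary~\ref{cor: finite}}
\label{proof: finite}
\begin{proof}
  Assumptions~\ref{as: stationary} \& \ref{as: bounded} hold for every finite chain.
  The chain $\{Y_t\}$ is irreducible on $\fY = \{(s, s') \mid p(s' \mid s) > 0\}$, with stationary distribution $\eta(s, s') = \mu(s)p(s' \mid s)$.
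  So $\eta$ spans the left null space of the matrix $I - P_\fY$, and the range of this matrix consists of the vectors with zero $\eta$-mean.
  Each coordinate of $H(w, \cdot) - h(w)$ is such a vector.
  Applying the pseudo-inverse of $I - P_\fY$ to each coordinate gives a solution $\nu_w$ of~\eqref{eq: poisson}.
  This solution is affine in $w$, so it satisfies~\eqref{eq: poisson bounds}.

  Theorem~\ref{thm: main} now gives $w_t \to w_\infty \in \fW_*$ a.s.
  Every state has positive mass under $\mu$, so $\fS^+ = \fS$.
  Each increment $w_{t+1} - w_t$ is a multiple of $x(S_t)$ and is therefore orthogonal to $\fZ_*$.
  Hence $w_\infty - w_0 \perp \fZ_*$, which identifies $w_\infty$ as the projection of $w_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: example}}
\label{proof: example}
\begin{proof}
  Let $\fS$ be the unit circle and let $S_{t+1} = TS_t$, where $T$ is the rotation by an irrational multiple of $2\pi$.
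  The state space is compact.
  The uniform distribution $\mu$ is the unique stationary distribution and has full support, and $T$ preserves $\mu$-null sets.
  Fix $s_0 \in \fS$.
  Set $f(T^k s_0) \doteq 2^{-k}$ for $k \ge 0$ and $f \doteq 0$ elsewhere.
  Take $x = (1, f)^\top$, $r = 1$, $\gamma = 0$, $\alpha_t = 1/(t+2)$ and $w_0 = 0$.
  Writing $w = (w^{(1)}, w^{(2)})^\top$, we have $h(w) = (1 - w^{(1)}, 0)^\top$, $\fS^+ = \{f = 0\}$ and
  \[
    H(w, (s, s')) - h(w) = f(s)\,\big({-w^{(2)}},\; 1 - w^{(1)} - f(s)w^{(2)}\big)^\top.
  \]
  Every trajectory satisfies $\sum_t f(S_t) \le 2$.
  So the series $\nu_w(y) \doteq \sum_{t \ge 0}(H(w, Y_t) - h(w))$, taken along the trajectory with $Y_0 = y$, converges absolutely and satisfies~\eqref{eq: poisson} and~\eqref{eq: poisson bounds}.
  Its partial sums are bounded, so the iterated logarithm bound holds too.
  All the assumptions of \citet{wang2026} are thus met.

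  Let $S_0$ be uniform on $\{s_0, s_1\}$, where $s_1 \notin \{T^k s_0 \mid k \in \mathbb{Z}\}$.
  If $S_0 = s_1$, then $f(S_t) = 0$ for all $t$ and $w_\infty^{(2)} = 0$.
  If $S_0 = s_0$, then $f(S_t) = 2^{-t}$ and the chain never visits $\fS^+$.
  In this case let $\delta_t \doteq 1 - x(S_t)^\top w_t$, so that $\delta_0 = 1$.
  If $\delta_0, \dots, \delta_t \ge 0$, then $w_{t+1}^{(2)} \ge 0$, and
  \[
    \delta_{t+1} \ge 1 - x(S_t)^\top w_{t+1} = \big(1 - \alpha_t\norm{x(S_t)}^2\big)\delta_t \ge 0.
  \]
  By induction every $\delta_t$ is nonnegative, so $w_\infty^{(2)} = \sum_t \alpha_t \delta_t 2^{-t} \ge 1/2$.
\end{proof}

\end{document}
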